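\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}
\newcommand{\bl}{{\bf l}}
\newcommand{\ball}{{\mathbb B}_{\bm\mu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title{Minimax Real-Valued Codeword Lengths for a Variational Distance
Class: A Short Proof of the Merging Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider lossless coding, with real-valued codeword lengths, of a finite
alphabet source whose distribution lies in a total variation ball about a
positive nominal distribution. Charalambous, Charalambous and Loyka showed that
the worst-case average length is minimized by merging the largest nominal
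probabilities at one level and the smallest at another. We give a short,
self-contained proof for every radius, with ties allowed. Optimality and
uniqueness follow from one chain of three inequalities whose two ends agree at
the proposed code. The merging rule then amounts to inverting two piecewise
linear functions. No multipliers, minimax theorem or majorization are used. Our
statement corrects two index errors in the original one, and ends its last
interval at the radius where compression ceases.
\end{abstract}

\section{Introduction}

When the distribution of a source is known, the least average length of a
real-valued prefix code is the entropy \cite{CT}. When it is only known to
belong to a class, the code is usually designed against the worst member of the
class, with redundancy \cite{Davisson} or average length \cite{Topsoe,RC} as the
pay-off. For average length, the minimax problem is dual to maximizing entropy
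over the class, under convexity and regularity conditions \cite{Topsoe,GD}.

This paper concerns a total variation ball on a finite alphabet. Charalambous,
Charalambous and Loyka \cite{CCL} gave the minimax real-valued lengths in two
forms: a waterfilling with two levels \cite[Theorem 1]{CCL}, and, as their main
theorem, an explicit merging rule \cite[Theorem 2]{CCL}. The first is derived
from Karush--Kuhn--Tucker conditions. The second rests on another Lagrangian
calculation, a case analysis of how the weights vary with the radius, and an
induction showing that merged weights stay merged. A similar induction appears
in \cite{CCR} for a problem with one level.

The optimal weights are also known as the entropy maximizer in the ball, found
by Ho and Yeung \cite{HY}, and as the least element of the ball in the
majorization order \cite{HOS,HD}. Either fact, combined with the duality above,
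gives another proof of the waterfilling form. More recently, Kurihara, Yamakawa
and Izunaga \cite{KYI} have treated the same game for norm balls by means of a
penalized reformulation and subdifferential calculus.

The solution is therefore known, and our contribution is a simpler proof. It has
two steps.
\begin{enumerate}
\item Clipping the nominal distribution removes mass only where the resulting
codewords are shortest, and adds mass only where they are longest. The clipped
distribution is thus a worst source for its own code, and that code is the best
one for it. This proves optimality and uniqueness together.
\item The mass added and the mass removed are monotone piecewise linear
functions of the two levels. Their values at the nominal probabilities are the
merging thresholds, and their common value at the uniform level is the
threshold for no compression.
\end{enumerate}
The only analytic facts needed are $\ln t\le t-1$ and the invertibility of a
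continuous strictly monotone function. No result of the papers above is assumed.

Section~\ref{sec:form} states the problem, and Section~\ref{sec:main} gives the
two theorems and compares the proofs. Section~\ref{sec:ex} contains examples,
and Section~\ref{sec:concl} concludes. The first step is carried out in the
Appendix.

\section{Problem Formulation}\label{sec:form}

Let $\Sigma=\{1,\dots,n\}$ with $n\ge2$, and let ${\mathbb P}(\Sigma)$ be the
set of probability vectors on $\Sigma$. As in \cite{CCL}, the nominal
distribution ${\bm\mu}\in{\mathbb P}(\Sigma)$ satisfies
\[
\mu_1\ge\mu_2\ge\dots\ge\mu_n>0 .
\]
The code alphabet has $D\ge2$ letters, $\log$ is to base $D$, and the admissible
length vectors are
\[
{\cal L}=\Big\{\bl\in{\mathbb R}_+^n:\ \sum_i D^{-l_i}\le1\Big\}.
\]
We write $\ip{\bm\nu}{\bl}=\sum_i\nu_il_i$,
${\mathbb H}({\bm\nu})=-\sum_i\nu_i\log\nu_i$, $\mu(A)=\sum_{i\in A}\mu_i$ and
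$t^+=\max\{t,0\}$. The largest and smallest entries of $\bl$ are $l_{\max}$ and
$l_{\min}$. For $R\in[0,2]$ put $\alpha=R/2$ and
\[
\ball(R)=\Big\{{\bm\nu}\in{\mathbb P}(\Sigma):\ \sum_i|\nu_i-\mu_i|\le R\Big\}.
\]

\begin{problem}\label{p1}
For each $\alpha\in[0,1]$, minimize over $\bl\in{\cal L}$ the worst-case average
length
\[
{\mathbb W}_\alpha(\bl)=\max_{{\bm\nu}\in\ball(2\alpha)}\ip{\bm\nu}{\bl}.
\]
\end{problem}

The \emph{optimal weights} are the numbers $D^{-l_i^\dagger}$, where
$\bl^\dagger$ is a minimizer.

\section{Main results}\label{sec:main}

We first find the optimal weights at a fixed radius, and then express them
explicitly as functions of the radius.

\subsection{Auxiliary Pay-off and Waterfilling Solution}

The main theorem of \cite{CCL} is stated for the following problem, which we
solve together with Problem~\ref{p1}.

\begin{problem}\label{p2}
For each $\alpha\in[0,1]$, minimize over $\bl\in{\cal L}$ the pay-off
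\[
{\mathbb L}_\alpha(\bl)=\ip{\bm\mu}{\bl}+\alpha\,(l_{\max}-l_{\min}).
\]
\end{problem}

If ${\bm\nu}\in\ball(2\alpha)$, the positive and negative parts of
${\bm\nu}-{\bm\mu}$ have a common mass $s\le\alpha$, so
$\ip{{\bm\nu}-{\bm\mu}}{\bl}\le s\,l_{\max}-s\,l_{\min}$. This gives the standard
bound, also used in \cite{CCL},
\begin{equation}\label{upper}
{\mathbb W}_\alpha(\bl)\le{\mathbb L}_\alpha(\bl).
\end{equation}

For $t\in[\mu_n,\mu_1]$ define
\[
F(t)=\sum_i(t-\mu_i)^+,\qquad G(t)=\sum_i(\mu_i-t)^+ .
\]
Both are continuous. The function $F$ increases strictly from $F(\mu_n)=0$, and
$G$ decreases strictly to $G(\mu_1)=0$. Since $F(t)-G(t)=nt-1$, we may set
\begin{equation}\label{amax}
\amax=F(1/n)=G(1/n).
\end{equation}
For each $\alpha\in[0,1]$ there are therefore unique levels
$\wl\le1/n\le\wu$ in $[\mu_n,\mu_1]$ with
\begin{equation}\label{levels}
F(\wl)=G(\wu)=\min\{\alpha,\amax\}.
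\end{equation}
They satisfy $\wl<1/n<\wu$ if $\alpha<\amax$, and $\wl=\wu=1/n$ otherwise.

\begin{theorem}\label{th:water}
Let $\alpha\in[0,1]$, and clip ${\bm\mu}$ at the levels \eqref{levels}:
\begin{equation}\label{clip}
\nu_i^\dagger=\mu_i+(\wl-\mu_i)^+-(\mu_i-\wu)^+
=\begin{cases}
\wl, & \mu_i<\wl,\\
\mu_i, & \wl\le\mu_i\le\wu,\\
\wu, & \mu_i>\wu.
\end{cases}
\end{equation}
Then ${\bm\nu}^\dagger\in\ball(2\alpha)$, and $l_i^\dagger=-\log\nu_i^\dagger$
is the unique solution of each of Problems~\ref{p1} and~\ref{p2}. Both minima
equal ${\mathbb H}({\bm\nu}^\dagger)$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The ideas behind this proof have precedents. Certifying a code by a source that
is worst for it is the equilibrium principle of Tops{\o}e \cite{Topsoe}. Clipping
at two levels to obtain least favourable distributions goes back to Huber's
robust tests \cite{Huber}. The functions $F$ and $G$ occur in \cite{CCL,HOS}.
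The requirement that mass move only between extreme lengths appears as
complementary slackness in \cite{CCL}, and as an optimality condition for
entropy maximization, obtained from Fermat's rule, in \cite[Theorem 3.5]{HD}.

The saving comes from applying this requirement directly to the coding pay-offs.
The shortest earlier route known to us compares ordered partial sums over three
ranges of indices \cite[Lemma 1]{HOS}, passes to entropy by Schur concavity, and
then passes to codes by the duality theorem of \cite{Topsoe}. It still leaves
Problem~\ref{p2} to be treated. The single chain \eqref{chain} replaces all of
these steps. It also avoids evaluating ${\mathbb W}_\alpha(\bl)$ for general
$\bl$ (for which see \cite{DeBock}). This matters because \eqref{upper}, which is
treated as an identity in \cite{CCL}, can be strict; see Section~\ref{sec:ex}.

\subsection{The Merging Rule for the Optimal Weights}

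For $0\le j\le n-1$ let
\[
\Sigma^{o,j}=\{n-j,\dots,n\},\qquad \Sigma_{o,j}=\{1,\dots,j+1\}
\]
be the $j+1$ least likely and the $j+1$ most likely symbols. Put
$\beta_0=\gamma_0=0$ and, for $0\le j\le n-2$,
\begin{equation}\label{betagamma}
\beta_{j+1}=(j+1)\mu_{n-j-1}-\mu(\Sigma^{o,j}),\qquad
\gamma_{j+1}=\mu(\Sigma_{o,j})-(j+1)\mu_{j+2}.
\end{equation}
The \emph{merging rule} starts from $k_1=k_2=0$ and $\alpha_0=0$. At stage
$k=k_1+k_2$ it stops if $\alpha_k\ge\amax$. Otherwise it sets
\begin{equation}\label{rule}
\alpha_{k+1}=\min\{\beta_{k_1+1},\gamma_{k_2+1}\}
\end{equation}
and passes to the next stage by adding one to the index, $k_1$ or $k_2$, that
gives the minimum (to $k_1$ in case of a tie).

\begin{theorem}\label{th:main}
The merging rule is well defined and stops after at most $n-1$ steps, and its
intervals $[\alpha_k,\alpha_{k+1})$ cover $[0,\amax)$. The optimal weights for
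Problems~\ref{p1} and~\ref{p2} are as follows.
\begin{enumerate}
\item Let $\alpha\in[\alpha_k,\alpha_{k+1})$ with $\alpha<\amax$, and let
$k_1,k_2$ be the indices at stage $k$. The symbols of least weight are exactly
those of $\Sigma^{o,k_1}$, the symbols of greatest weight are exactly those of
$\Sigma_{o,k_2}$, and
\begin{equation}\label{weights}
\nu_i^\dagger=\begin{cases}
\dfrac{\mu(\Sigma^{o,k_1})+\alpha}{k_1+1}, & i\in\Sigma^{o,k_1},\\[2ex]
\dfrac{\mu(\Sigma_{o,k_2})-\alpha}{k_2+1}, & i\in\Sigma_{o,k_2},\\[2ex]
\mu_i, & \text{otherwise.}
\end{cases}
\end{equation}
\item There is no compression, that is, every weight equals $1/n$, if and only
if $\alpha\ge\amax$. If exactly $m$ of the $\mu_i$ are less than $1/n$, then
\begin{equation}\label{amax2}
\amax=\frac mn-\sum_{i>n-m}\mu_i .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:water} the optimal weights are \eqref{clip}. The least is
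$\wl$ and the greatest is $\wu$, and these coincide exactly when
$\alpha\ge\amax$. As \eqref{amax2} is $F(1/n)$ written out, part 2 follows.

For $0\le j\le n-2$, the definitions of $F$ and $G$ give
\begin{equation}\label{pieces}
\begin{aligned}
F(t)&=(j+1)t-\mu(\Sigma^{o,j}) &&\text{on }[\mu_{n-j},\mu_{n-j-1}],\\
G(t)&=\mu(\Sigma_{o,j})-(j+1)t &&\text{on }[\mu_{j+2},\mu_{j+1}].
\end{aligned}
\end{equation}
Thus $\beta_j=F(\mu_{n-j})$ and $\gamma_j=G(\mu_{j+1})$ for $0\le j\le n-1$. For
$\alpha<\amax$ we have $F(\wl)=G(\wu)=\alpha$, so strict monotonicity gives
\begin{equation}\label{iff}
\beta_j\le\alpha\iff\mu_{n-j}\le\wl,\qquad
\gamma_j\le\alpha\iff\mu_{j+1}\ge\wu .
\end{equation}

The lists $(\beta_j)$ and $(\gamma_j)$ are nondecreasing, and \eqref{rule}
merges them in sorted order, so $\alpha_k=\max\{\beta_{k_1},\gamma_{k_2}\}$. If
$\alpha_k<\amax$, then \eqref{iff} at $\alpha=\alpha_k$ gives
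$\mu_{n-k_1}\le\wl<\wu\le\mu_{k_2+1}$, whence $k\le n-2$. So \eqref{rule} is
defined whenever it is needed, and the rule reaches or passes $\amax$ within
$n-1$ steps.

In part 1 we have $\beta_{k_1}\le\alpha<\beta_{k_1+1}$ and
$\gamma_{k_2}\le\alpha<\gamma_{k_2+1}$. By \eqref{iff},
\[
\mu_{n-k_1}\le\wl<\mu_{n-k_1-1},\qquad \mu_{k_2+2}<\wu\le\mu_{k_2+1}.
\]
Hence \eqref{clip} equals $\wl$ exactly on $\Sigma^{o,k_1}$, equals $\wu$ exactly
on $\Sigma_{o,k_2}$, and equals $\mu_i$ elsewhere. Solving $F(\wl)=\alpha$ and
$G(\wu)=\alpha$ by \eqref{pieces} gives \eqref{weights}.
\end{proof}

\begin{remark}\label{rem:corr}
Theorem~\ref{th:main} is \cite[Theorem 2]{CCL}, with $\beta_j$ and $\gamma_j$
understood, as in \eqref{iff}, as the values of $\alpha$ at which a symbol joins
the group of least or greatest weight. We have made three corrections, and
Section~\ref{sec:ex} shows that each is necessary.
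\begin{itemize}
\item[(a)] Equation (31) of \cite{CCL} prints $\gamma_{j+1}$ as
$\mu(\Sigma_{o,j+1})-(j+1)\mu_{j+1}$. The value \eqref{betagamma} is the one used
in Section IV-A of that paper.
\item[(b)] Equation (33) of \cite{CCL} is \eqref{amax2} with $m+1$ in place of
$m$.
\item[(c)] The last value produced by \eqref{rule} may exceed $\amax$, so
\eqref{weights} must be stopped at $\amax$. For the same reason \eqref{levels}
has $\min\{\alpha,\amax\}$ where \cite[Theorem 1]{CCL} has $\alpha$.
\end{itemize}
\end{remark}

\begin{remark}
Two extensions are mentioned in \cite{CCL}. The first allows zero nominal
probabilities. We use $\mu_n>0$ only to ensure $\wl>0$, which follows from
\eqref{levels} whenever $\alpha>0$. Both theorems therefore hold in that case
with the same proofs. The second concerns countably infinite alphabets, where
the problem is degenerate for $\alpha>0$. The Kraft inequality makes the lengths
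unbounded, and the ball contains $(1-\alpha){\bm\mu}+\alpha{\bm\delta}_i$ for
every point mass ${\bm\delta}_i$. Every code then has infinite worst-case
average length.
\end{remark}

\subsection{Computing the Optimal Weights}

For sorted ${\bm\mu}$, one pass computes $\amax$ and the partial sums in
\eqref{betagamma}. If $\alpha\ge\amax$, the weights are uniform. Otherwise, run
\eqref{rule} until $\alpha_{k+1}>\alpha$ and apply \eqref{weights} with the
indices of stage $k$. This takes ${\cal O}(n)$ arithmetic operations and
comparisons, as in \cite{CCL}.

\section{Illustrative Examples}\label{sec:ex}

\subsection{The weights at all radii}

Take ${\bm\mu}=(8,4,2,1)/15$, an example from \cite{CCL}. Then
$(\beta_1,\beta_2)=(1,5)/15$, $(\gamma_1,\gamma_2)=(4,8)/15$ and $\amax=3/10$.
With $s=15\alpha$, Theorem~\ref{th:main} gives
\[
15\,{\bm\nu}^\dagger=\begin{cases}
(8-s,\ 4,\ 2,\ 1+s), & 0\le s<1,\\
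\big(8-s,\ 4,\ \frac{3+s}2,\ \frac{3+s}2\big), & 1\le s<4,\\
\big(\frac{12-s}2,\ \frac{12-s}2,\ \frac{3+s}2,\ \frac{3+s}2\big),
  & 4\le s<\frac92,\\
\big(\frac{15}4,\ \frac{15}4,\ \frac{15}4,\ \frac{15}4\big),
  & \frac92\le s\le15.
\end{cases}
\]

\subsection{Necessity of the corrections}

Take ${\bm\mu}=(8,7,5)/20$. The two largest weights meet at $\gamma_1=1/20$,
whereas the printed formula in Remark~\ref{rem:corr}(a) gives $7/20$.
Compression ceases at $\amax=1/12$, whereas the printed formula in (b) gives
$1/15$. For (c), the rule gives $\alpha_2=1/10$. On $(1/12,1/10)$ the expression
\eqref{weights} is not uniform, and so is not optimal.

For the same ${\bm\mu}$, let $D=2$, $\alpha=1/2$ and $\bl=(2,2,1)$. Then
${\mathbb W}_\alpha(\bl)=2$ and ${\mathbb L}_\alpha(\bl)=9/4$. The two pay-offs
thus differ, although they have the same minimizer and the same minimum.

\section{Conclusions}\label{sec:concl}

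For a finite alphabet and real-valued lengths, the code of the clipped nominal
distribution is minimax over a total variation ball because that distribution is
a worst source for it. Since this can be checked at each radius separately,
there is no need to follow the optimizer as the radius grows. The merging rule
and the threshold for no compression are then read from $F$ and $G$.

\appendices
\section{Proof of Theorem~\ref{th:water}}

Put $\rho=\min\{\alpha,\amax\}$. By \eqref{levels}, the clipping \eqref{clip}
adds mass $\rho$ and removes mass $\rho$, and $\nu_i^\dagger\ge\wl>0$. Hence
${\bm\nu}^\dagger\in\ball(2\alpha)$ and $\bl^\dagger\in{\cal L}$. For every
$\bl\in{\cal L}$,
\begin{equation}\label{chain}
{\mathbb H}({\bm\nu}^\dagger)\ \le\ \ip{{\bm\nu}^\dagger}{\bl}\ \le\
{\mathbb W}_\alpha(\bl)\ \le\ {\mathbb L}_\alpha(\bl).
\end{equation}
The third inequality is \eqref{upper}, and the second holds because
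${\bm\nu}^\dagger$ is in the ball. The first is Gibbs' inequality: by
$\ln t\le t-1$,
\[
\big({\mathbb H}({\bm\nu}^\dagger)-\ip{{\bm\nu}^\dagger}{\bl}\big)\ln D
=\sum_i\nu_i^\dagger\ln\frac{D^{-l_i}}{\nu_i^\dagger}
\le\sum_iD^{-l_i}-1\le0 .
\]
It is strict unless $\bl=\bl^\dagger$, since $\ln t<t-1$ for $t\ne1$.

It remains to show that the two ends of \eqref{chain} agree at $\bl^\dagger$. All
weights lie in $[\wl,\wu]$. A symbol that gains mass has weight $\wl$, and hence
length $l^\dagger_{\max}$. A symbol that loses mass has weight $\wu$, and hence
length $l^\dagger_{\min}$. Therefore
\[
{\mathbb H}({\bm\nu}^\dagger)=\ip{{\bm\nu}^\dagger}{\bl^\dagger}
=\ip{\bm\mu}{\bl^\dagger}+\rho\,(l^\dagger_{\max}-l^\dagger_{\min})
={\mathbb L}_\alpha(\bl^\dagger).
\]
The last equality holds because either $\rho=\alpha$, or $\wl=\wu$ and all the
lengths are equal. So both pay-offs equal ${\mathbb H}({\bm\nu}^\dagger)$ at
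$\bl^\dagger$ and exceed it at every other point of ${\cal L}$. \qed

\end{document}
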